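# Sample Size, Time Horizon and Parameter Dimension in Optimal Control of Uncertain Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine, up to constant factors in the exponent, the worst-case number of samples needed to minimize an expected cost over the open-loop controls of an uncertain analytic system. The state dimension $n$, the control dimension and the analyticity bounds are fixed, states and controls stay in fixed compact sets, and the cost data are bounded and Lipschitz. No stability, convexity or regularization is assumed. For control-affine systems on a long horizon $T$, accuracy $\varepsilon$ requires $\exp(\Theta(T^{n/(2n+1)}))\,\varepsilon^{-2}$ samples. If the dynamics depend affinely on $p$ parameters, this law holds up to the horizon $p^{2+1/n}$, after which the exponent has order $p\log(eT/p^{2+1/n})$. Sampling therefore avoids exponential growth in $p$ exactly when $T=o(p^{2+1/n})$. For dynamics that are analytic but not necessarily affine in two or more controls, the exponent has order $\sqrt{T\log T}$. The sample average approximation attains these bounds, and the lower bounds apply to every method that accesses the distribution only through independent samples.

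## I. INTRODUCTION

This paper concerns the choice of one open-loop control for a nonlinear system with random parameters, so as to minimize an expected cost. The usual numerical approach replaces the expectation by an average over $M$ independent scenarios. Its appeal is that Monte Carlo integration, unlike tensor quadrature, is expected to be insensitive to the number of parameters. However, the control is optimized after the scenarios have been drawn, and a long horizon gives it more opportunity to fit them individually. We ask how large $M$ must be to prevent this.

Phelps, Royset and Gong proved consistency of the sample average approximation for uncertain costs [1] and for uncertain dynamics [2]; see also [3]. The choice of sample size is left open in [1]. For control-affine systems, Melnikov and Milz [4] obtained the rate $M^{-1/2}$ under strongly convex regularization. Javeed and Milz [5] proved a functional central limit theorem without regularization, and Aronna, Machado and Sierra [6] obtained rates and limit laws for regularized problems.

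These works fix the horizon. If a horizon $T$ is rescaled to one, the Lipschitz constant of the dynamics is multiplied by $T$, and the sample size guaranteed by [4] grows exponentially in $T$. The Chen–Fliess bounds of Hanson and Raginsky [7] are exponential in $T$ for bilinear systems and require a short horizon for general analytic ones. Since unstable trajectories do separate exponentially, one might expect exponential growth to be unavoidable.

We show that, for uniformly analytic systems of fixed dimension with bounded trajectories, the worst-case growth is faster than every polynomial and slower than every exponential. Suppose that the system is control-affine and depends affinely on $p\le\infty$ parameters. Then the required sample size is $e^{\Theta(\Phi(T,p))}\varepsilon^{-2}$, where

$$
\Phi(T,p)=\begin{cases}T^{n/(2n+1)}, & T\le p^{2+1/n},\\ p\log\big(eT/p^{2+1/n}\big), & T\ge p^{2+1/n}.\end{cases}\tag{1}
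$$

For fixed $p$, polynomially many samples in $T$ suffice, even if the system is chaotic. On the other hand, once $T$ reaches $p^{2+1/n}$, the worst case requires exponentially many samples in $p$. This already occurs for a single-input polynomial system with an uncertain initial state. For general analytic dependence on at least two controls, $\Phi$ is replaced by $\sqrt{T\log T}$. Under finite smoothness, exponentially many samples in $T$ can be necessary.

The upper bounds use expansions of the flow on very short intervals. Subdividing the horizon is mentioned as a possibility in [7]. Our count of the terms in the expansions is of the kind used by Kirillov, Kontsevich and Molev [8] for the growth of Lie algebras of vector fields. The lower bounds synthesize functions of the parameter by alternating small control actions with parameter-dependent motion, an idea familiar from ensemble control [9]. They provide a quantitative counterpart, for particular systems, to the controllability of finite ensembles [10]. Expanding dynamics have also been used to obtain shattering in discrete time [11].

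Section II states the problem and the assumptions. Sections III and IV prove the upper and lower bounds, and Section V combines them into the main theorems. Section VI draws consequences for sampling and quadrature. Two technical lemmas are proved in the Appendix.

## II. FORMULATION OF THE SAMPLE SIZE PROBLEM

Fix integers $n,m\ge1$ and numbers $\rho\in(0,1]$ and $L_0\ge40$. The letters $c,C$ denote positive constants that depend only on these four quantities and may change between occurrences. We write $|\cdot|$ for the maximum norm and $|\cdot|_1$ for the $\ell_1$ norm. For $Z\subset\mathbb R^k$, the set $Z^\rho$ is its open $\rho$-neighborhood in $\mathbb C^k$.

Let $(\Omega,\Sigma,P)$ be a probability space, let $T\ge1$, and let $\Xi\subset\mathbb R^n$ and $U\subset[-1,1]^m$ be nonempty compact sets. The admissible set $H$ consists of the pairs $\eta=(\xi,u)$ with $\xi\in\Xi$ and $u:[0,T]\to U$ measurable. The state $x^\eta(t,\omega)$ solves

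$$
\dot x=f(x,u(t),\omega),\qquad x(0)=\xi+\iota(\omega),\tag{2}
$$

where $\iota$ is measurable. Set

$$
\bar G(\eta,\omega)=G\Big(\int_0^T r(x^\eta(t,\omega),u(t),t,\omega)\,dt\Big).
$$

**Problem $B$:** Minimize $J(\eta)=\mathbb E^P[\bar G(\eta,\omega)]$ over $H$.

**Problem $B^M$:** Given an independent sample $\omega_1,\dots,\omega_M$ from $P$, minimize $J^M(\eta)=M^{-1}\sum_i\bar G(\eta,\omega_i)$ over $H$.

The objective is that of [1], and the dynamics are uncertain as in [2]. A *model* consists of all the data except $P$.

**Assumption 1.** There is a compact set $X_0\subset[-2,2]^n$ such that, for all $\eta$ and $\omega$, the solution of (2) exists and remains in $X_0$ on $[0,T]$.

**Assumption 2.** The function $f$ is measurable in $\omega$. For each $\omega$, it is holomorphic and bounded by $L_0$ on $X_0^\rho\times U^\rho$, and real at real points.

**Assumption 3.** The function $r$ is measurable, bounded by one, and 1-Lipschitz in $(x,u)\in X_0\times U$. The function $G:\mathbb R\to\mathbb R$ is 1-Lipschitz.

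The numerical values are normalizations. No regularity in $\omega$ is required. The last assumption, in which $p\in\{1,2,\dots,\infty\}$, is used only where stated.

**Assumption 4.** We have $f=f_0(x,\omega)+\sum_{i=1}^m u_if_i(x,\omega)$, with each $f_i(\cdot,\omega)$ holomorphic and bounded by $L_0$ on $X_0^\rho$, and real at real points. As $\omega$ varies, the tuples $(f_0,\dots,f_m)(\cdot,\omega)$ lie in a real affine space of dimension at most $p$.

Thus $p$ counts parameters that enter the dynamics affinely, and $p=\infty$ permits arbitrary dependence. The cost and the initial state may contain any amount of further uncertainty.

The function $f$ is Lipschitz on $X_0\times U$ with a constant $1\le L\le C$. This follows from Cauchy's estimate for nearby points and from boundedness for distant ones. If the controls of $\eta$ and $\eta'$ agree on $[s,t]$, Gronwall's inequality gives

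$$
|x^\eta(t,\omega)-x^{\eta'}(t,\omega)|\le e^{LT}|x^\eta(s,\omega)-x^{\eta'}(s,\omega)|.\tag{3}
$$

Also, $\bar G$ is measurable in $\omega$ and continuous in $\eta$ in the separable $L_2$ topology. Suprema over $H$ may therefore be taken over a fixed countable dense subset.

**Definition 1.** Let $\mathcal C$ be a class of models and let $\varepsilon>0$.

i) $M^+(\mathcal C,\varepsilon)$ is the least $M_0$ such that $\mathbb E\sup_H|J^M-J|\le\varepsilon/3$ for all $M\ge M_0$, all models in $\mathcal C$ and all $P$.

ii) $M^-(\mathcal C,\varepsilon)$ is the least $M$ such that every model in $\mathcal C$ admits a measurable, possibly randomized, rule $\hat\eta(\omega_1,\dots,\omega_M)$ satisfying $\mathbb EJ(\hat\eta)-\inf_HJ\le\varepsilon$ for all $P$.

Choosing the first $\varepsilon/3$-minimizer of $J^M$ in the countable dense subset shows that $M^-\le M^+$.

Let $\mathcal G(T)$ be the class of models satisfying Assumptions 1–3, and let $\mathcal A(T,p)$ be the subclass also satisfying Assumption 4. Put

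$$
\beta=2+1/n,\qquad p_T=\min\{p,T^{1/\beta}\},\qquad \Psi(T)=\sqrt{T\log(eT)}.
$$

Then (1) reads $\Phi(T,p)=p_T\log(eT/p_T^\beta)$.

## III. UPPER BOUNDS FOR THE SAMPLE AVERAGE APPROXIMATION

In this section $W=\Phi(\cdot,p)$ for models in $\mathcal A(T,p)$, and $W=\Psi$ for models in $\mathcal G(T)$. We approximate the short-time flows by a linear space of small dimension and then count the distinguishable controls.

### A. Preliminary Results

For fixed points $\omega_1,\dots,\omega_M$ and independent uniform signs $\sigma_i$, let

$$
\mathcal R(\mathcal F)=\mathbb E_\sigma\sup_{g\in\mathcal F}\Big|\frac1M\sum_i\sigma_ig(\omega_i)\Big|.
$$

We use the symmetrization, contraction and Dudley inequalities.

**Proposition 1.** [12], [13] Let $\mathcal F$ be a countable, uniformly bounded class of measurable functions.

i) For an independent sample from $P$, $\ \mathbb E\sup_{g\in\mathcal F}|M^{-1}\sum_i g(\omega_i)-\mathbb E^Pg|\le2\,\mathbb E\mathcal R(\mathcal F)$.

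ii) If $G$ is 1-Lipschitz and $G(0)=0$, then $\mathcal R(G\circ\mathcal F)\le2\mathcal R(\mathcal F)$.

iii) Suppose that the functions are bounded by one and that, for each $\epsilon\in(0,1]$, the class splits into $N(\epsilon)$ sets of uniform diameter at most $\epsilon$. Then $\mathcal R(\mathcal F)\le CM^{-1/2}\int_0^1\sqrt{1+\log N(\epsilon)}\,d\epsilon$.

**Lemma 1.** On $[1,\infty)$, the function $W$ is nondecreasing and subadditive, $W(s)/s$ is nonincreasing, and $c\log(es)\le W(s)\le Cs^{2/3}$.

**Proof.** Both monotonicity properties follow from the formulas, and the second implies subadditivity. The bounds for $\Psi$ are immediate. For $\Phi$, put $q=s/p_s^\beta\ge1$. Then

$$
\log(es)=\log(eq)+\beta\log p_s\le(1+\beta)\Phi(s,p),
$$

and $\Phi(s,p)\le\beta p_sq^{1/\beta}=\beta s^{1/\beta}$. ∎

### B. Linear Approximation of Short-Time Flows

Let $\lambda_0=\rho/(2L_0+4)$. For a control $u$ of duration at most $\lambda_0$, let $\varphi_u(x,\omega)$ be the endpoint of the trajectory starting at $x\in X_0$. This trajectory remains in $X_0^{\rho/2}$.

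**Proposition 2.** For every $\Lambda\ge1$ there are $h\in(0,\lambda_0]$ and a real linear space $V$ of bounded maps $X_0\times\Omega\to\mathbb R^n$ such that

$$
\max\{h^{-1},\dim V\}\le e^{CW(\Lambda)},
$$

and every $\varphi_u$ of duration at most $h$ is within $he^{-\Lambda}$ of $V$ in the uniform norm.

**Proof.** Let $h=\lambda_0e^{-\ell}$, with $\ell\in[1,\Lambda]$ chosen below. Let $u$ have duration $hs_1\le h$. For $\bar x\in X_0$, $|y^0|\le1$ and complex $|\lambda|\le\lambda_0$, consider

$$
y'(s)=f(\bar x+\lambda y(s),u(hs),\omega),\qquad y(0)=y^0.\tag{4}
$$

The solution exists on $[0,s_1]$, is bounded by $L_0+2$, and is holomorphic in $\lambda$. This remains true for any holomorphic right-hand side bounded by $L_0+1$. At $\lambda=h$ we have $\varphi_u(\bar x+hy^0,\omega)=\bar x+hy(s_1)$.

Write $y=\sum_j\lambda^jy_j$. Cauchy's estimate gives $|y_j|\le(L_0+2)\lambda_0^{-j}$. At $\lambda=h$, truncation after the index

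$$
k=\big\lceil(\Lambda+\log(2L_0+4))/\ell\big\rceil\le C\Lambda/\ell
$$

therefore changes $y$ by at most $e^{-\Lambda}/2$. It remains to place the truncated sums in a small space.

*Control-affine models.* Take $\ell=p_\Lambda$ and $q=\Lambda/\ell^\beta\ge1$. Split $X_0$ into at most $Ch^{-n}$ cells of diameter at most $h$. In each cell choose a point $\bar x$ and set $y^0=(x-\bar x)/h$.

The scalar Taylor coefficients of $f_0,\dots,f_m$ at $\bar x$ are bounded functions of $\omega$. Give a coefficient of order $w$ the weight $w$, and give $y^0$ weight zero. We claim that the components of $y_j(s)$ are polynomials in these variables, of weight $j$ and degree at most $2j+1$, with coefficients that depend only on $s$ and the rescaled control.

This is clear for $j=0$. For $j\ge1$, each term of $y_j'$ contains one Taylor coefficient of some order $w\ge1$, multiplied by components of $y_{j_1},\dots,y_{j_w}$ with $j_1+\dots+j_w=j-w$. By induction its weight is $j$ and its degree is at most $1+2(j-w)+w$. This proves the claim.

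List the Taylor coefficients of order at most $k$ by increasing order. Discard each one that is, as a function of $\omega$, a linear combination of the constant function and its predecessors. At most $p$ functions $b_1,b_2,\dots$ remain. Their orders $w_l$ satisfy

$$
l\le n(m+1)(w_l+1)^n.
$$

Substituting for the discarded coefficients increases neither weight nor degree. On the given cell, the components of the truncated sum thus lie in the span of the monomials

$$
(y^0)^\gamma\prod_l b_l^{\nu_l},\qquad |\gamma|_1\le2k+1,\quad \sum_l\nu_l(w_l+1)\le3k+1.
$$

In particular, $\sum_l\nu_l\,l^{1/n}\le Cq\ell^{1+1/n}$.

Let $N_0$ be the number of such $\nu$, and put $g(t)=-\log(1-e^{-t})$. Each such $\nu$ contributes at least $e^{-C\ell}$ to the sum of $\exp(-\sum_l\nu_l(l/\ell)^{1/n}/q)$ over all multi-indices. Summing the geometric series gives

$$
\log N_0\le C\ell+\sum_{l\le p}g\big((l/\ell)^{1/n}/q\big)\le C\ell+\ell\int_0^{p/\ell}g(t^{1/n}/q)\,dt.
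$$

If $\ell<p$, then $q=1$, and the integral over $(0,\infty)$ is finite. If $\ell=p$, the inequality $g(t)\le\log(1+1/t)$ bounds the integral by $\log(2q)+1/n$. In both cases $\log N_0\le C\ell\log(eq)=C\Phi(\Lambda,p)$.

Let $V$ consist of the maps whose components lie in this span on every cell. Then $\dim V\le Ch^{-n}(2k+2)^nN_0$, and Lemma 1 gives the required bound.

*General models.* Take $\ell=\Psi(\Lambda)$, $\bar x=x$ and $y^0=0$. Split $U$ into at most $C$ Borel sets of diameter at most $\rho/4$. On each, expand $f$ in the control about a point of that set and truncate at degree $\lceil C\Lambda\rceil$. This produces

$$
\tilde f(x,v,\omega)=\sum_{i=1}^{m'}\psi_i(v)g_i(x,\omega),\qquad m'\le C\Lambda^m,
$$

with bounded measurable $\psi_i$ and bounded holomorphic $g_i$. For a large enough truncation constant, $|\tilde f|\le L_0+1$, and Gronwall's inequality shows that replacing $f$ by $\tilde f$ in (4) changes $y$ by at most $e^{-\Lambda}/2$.

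After this replacement, $x+\lambda y$ follows the field $\lambda\sum_i\psi_ig_i$. By the Chen–Fliess expansion, $y_j(s_1)$ is a linear combination of the $(j+1)$-fold Lie derivatives of the identity map along the $g_i$. The coefficients are iterated integrals of the functions $\psi_i(u(hs))$, so they do not depend on $(x,\omega)$.

Let $V$ be spanned by the identity and these Lie derivatives for $j\le k$. Then

$$
\log\dim V\le(k+1)\log(m'+1)\le C(\Lambda/\ell)\log(e\Lambda)=C\Psi(\Lambda).\qquad∎
$$

### C. Uniform Convergence of $J^M$ to $J$

**Proposition 3.** For every model in the class under consideration, every $P$ and every $M$,

$$
\mathbb E\sup_{\eta\in H}|J^M(\eta)-J(\eta)|\le e^{CW(T)}M^{-1/2}.
$$

**Proof.** Fix $t\le T$ and $\epsilon\in(0,1]$. Apply Proposition 2 with $\Lambda=LT+\log(16T/\epsilon)$. Divide $[0,t]$ into at most $2T/h$ intervals of length at most $h$.

The approximants in $V$ have norm at most 4. By the volume bound, they are covered by $(1+8e^\Lambda/h)^{\dim V}$ balls of radius $he^{-\Lambda}$. On each interval, this divides the controls into classes whose flow maps differ uniformly by at most $4he^{-\Lambda}$. Divide $\Xi$, whose diameter is at most 4, into at most $e^{C\Lambda}$ sets of diameter at most $\epsilon e^{-LT}/2$.

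Suppose that $\eta$ and $\eta'$ belong to the same classes throughout. Transform $\eta$ into $\eta'$ by changing first the initial state and then the control on one interval at a time. Every intermediate pair is admissible, so (3) gives

$$
\sup_\omega|x^\eta(t,\omega)-x^{\eta'}(t,\omega)|\le\frac\epsilon2+\frac{2T}h\,4he^{-\Lambda}e^{LT}=\epsilon.
$$

By Lemma 1, the number $N(\epsilon)$ of combined classes satisfies

$$
\log N(\epsilon)\le CT\Lambda h^{-2}(1+\dim V)\le e^{CW(\Lambda)}\le\exp\big(CW(T)+C\log^{2/3}(e/\epsilon)\big).\tag{5}
$$

Let $\mathcal F_t$ be the class of functions $\omega\mapsto r(x^\eta(t,\omega),u(t),t,\omega)$. Classifying also the value $u(t)$ splits it into $N(\epsilon)(C/\epsilon)^m$ sets of diameter at most $\epsilon$. The function $\exp(C\log^{2/3}(e/\epsilon))$ is integrable on $(0,1)$, so Proposition 1 iii) gives $\mathcal R(\mathcal F_t)\le e^{CW(T)}M^{-1/2}$.

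We may subtract $G(0)$ from $G$. Applying Proposition 1 i) and ii), and then moving the supremum inside the time integral, we obtain

$$
\mathbb E\sup_H|J^M-J|\le4\,\mathbb E\int_0^T\mathcal R(\mathcal F_t)\,dt.
$$

The factor $4T$ is absorbed using Lemma 1. ∎

## IV. LOWER BOUNDS FOR ALL SAMPLING METHODS

### A. Shattering

**Definition 2.** A system (2) with $\Xi=\{0\}$ *shatters* the scenarios $\omega^1,\dots,\omega^D$ by time $T_1$ if, for every $\sigma\in\{\pm1\}^D$, some $U$-valued control gives $\sigma_ix_1(t,\omega^i)\ge1/2$ for all $i$ and all $t\ge T_1$.

The next lemma is an application of Assouad's method [14].

**Lemma 2.** Let $\mathcal C$ be $\mathcal G(T)$ or $\mathcal A(T,p)$. Suppose that a system allowed in $\mathcal C$ shatters $D$ scenarios by time $T-1$. Then $M^-(\mathcal C,\varepsilon)>D/(384\varepsilon^2)$ for $0<\varepsilon\le1/16$.

**Proof.** Let $\Omega$ consist of the pairs $(\omega^i,y)$, where the label $y\in\{\pm1\}$ does not affect the dynamics. Let $G$ be the identity, and put

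$$
r=\mathbf 1_{[T-1,T]}(t)\min\{1,\max\{0,\tfrac12-yx_1\}\}.
$$

Then $\bar G=(1-yg_i(\eta))/2$ with $|g_i(\eta)|\le1$. By shattering, $(g_1,\dots,g_D)$ attains every sign vector.

For $\sigma\in\{\pm1\}^D$, let $P_\sigma(\omega^i,y)=(1+8\varepsilon y\sigma_i)/(2D)$. Under this distribution,

$$
J(\eta)-\inf_HJ=\frac{4\varepsilon}D\sum_i(1-\sigma_ig_i(\eta)).
$$

Two such distributions that differ in one sign have relative entropy

$$
\frac{8\varepsilon}D\log\frac{1+8\varepsilon}{1-8\varepsilon}\le\frac{192\varepsilon^2}D.
$$

If $M\le D/(384\varepsilon^2)$, Pinsker's inequality bounds the total variation distance of their $M$-fold products by $1/2$. For any rule and any $i$, the average over $\sigma$ of $\mathbb E[\sigma_ig_i(\hat\eta)]$ is thus at most $1/2$. Hence the expected optimality gap is at least $2\varepsilon$ for some $\sigma$. ∎

Both constructions below use the interval $[0,1]$ to give each scenario a tiny displacement of prescribed sign. An unstable equilibrium then magnifies the displacements.

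### B. General Analytic Systems

We need a bound on Lagrange polynomials. For $N$ equally spaced nodes in a fixed interval, with spacing at least $c/N$, every basis polynomial is bounded by $C^N$ on a fixed disc. Indeed, its denominator is at least

$$
(c/N)^{N-1}j!\,(N-1-j)!\ge(c/(2N))^{N-1}(N-1)!\ge C^{-N}.
$$

**Proposition 4.** Let $m\ge2$. For every integer $K\ge2$, some system satisfying Assumptions 1 and 2 on every horizon shatters at least $K^K$ scenarios by time $CK^2\log K$.

**Proof.** We use one state and two controls, and keep any other states at zero. The scenarios are the vectors $\omega\in\{0,1\}^{K^2}$ with exactly $K$ ones. Their number $D$ lies between $K^K$ and $K^{2K}$.

In the uniform $2K\times2K$ grid of $[-1,1]^2$, choose distinct nodes $v_*$, $v_0^\pm$ and $v_i^\pm$, $1\le i\le K^2$. By tensor interpolation, define polynomials with

$$
a(v_i^\pm,\omega)=\pm\omega_i\quad(1\le i\le K^2),\qquad b(v_0^\pm)=\pm1,
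$$

all their other grid values being zero. For $\delta=e^{-CK}$, both $|\delta a|$ and $|\delta b|$ are at most one for complex $|u|\le2$. Consider

$$
\dot x=x-x^3+\delta a(u,\omega)x+\delta b(u),\qquad x(0)=0.
$$

The interval $[-2,2]$ is invariant, and Assumption 2 holds.

Put $N=2^KD$ and $h=1/((2K+1)N)$. For prescribed signs $\sigma_{\omega'}$ and every scenario $\omega$,

$$
\sum_{\omega'}\sigma_{\omega'}\prod_{i:\,\omega_i'=1}(e^{\delta h\omega_i}-1)=\sigma_\omega(e^{\delta h}-1)^K.
$$

Expand the left side as $\sum_{k=1}^Ns_ke^{\delta h\langle\tau_k,\omega\rangle}$, where $s_k=\pm1$ and each $\tau_k\in\{0,1\}^{K^2}$ has at most $K$ ones. Set $\tau_{N+1}=0$ and $\theta=(\delta h)^K/(2e^8N^3)$.

Divide $[0,1]$ into $N$ equal rounds. In round $k$:

1. Apply $v_0^{s_k}$ on an interval over which $\delta\int e^{1-t}dt=\theta$. This takes time at most $h$.
2. For each $i$ with $(\tau_k-\tau_{k+1})_i=\pm1$, apply $v_i^\pm$ for time $h$. There are at most $2K$ such indices.
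3. Apply $v_*$ for the rest of the round.

Without the cubic term, variation of constants would give

$$
x(1)=\theta\sum_ks_ke^{\delta h\langle\tau_k,\omega\rangle}=\theta\sigma_\omega(e^{\delta h}-1)^K.
$$

The cubic term is dissipative and $\int_0^1|\delta b|\,dt\le N\theta$, so $|x|\le e^2N\theta$ on $[0,1]$. Its effect on $x(1)$ is therefore at most $e^8N^3\theta^3\le\theta(\delta h)^K/2$. Thus

$$
\sigma_\omega x(1)\ge\theta(\delta h)^K/2\ge e^{-CK^2\log K}.
$$

After time one, apply $v_*$. Then $d|x|/dt\ge|x|/2$ whenever $0<|x|\le1/2$, which proves the result. ∎

### C. Single-Input Control-Affine Systems

An affine system cannot store many parameters in its dependence on the control, so we store them in the state space. The exponent in (1) can be anticipated as follows. On a grid of $K^n$ points at scale $h$, a bounded analytic field can carry independent values of size $h^{CK}$. A product of all these values has size $h^{CK^{n+1}}$. To use all $2^{K^n}$ partial products in unit time, we take $\log(1/h)$ of order $K^n$. Magnification then takes time of order $K^{2n+1}$.

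We now give the construction. With the convention $x_{n+1}=u\in[-1,1]$, consider

$$
\dot x_1=x_1-x_1^3+x_2+a(x,\omega),\qquad \dot x_j=-x_j+x_{j+1}\quad(2\le j\le n).\tag{6}
$$

Any further controls have no effect. Fix integers $d\ge1$ and $q\ge2$, and put

$$
D=q^d,\qquad Q=dq,\qquad K=\lceil(2d)^{1/n}\rceil.
$$

Note that $D\le e^Q$. Enumerate $\{0,\dots,q-1\}^d$ as $\tau_1=0,\tau_2,\dots,\tau_D$ so that consecutive elements differ by a signed coordinate vector.

**Lemma 3.** There exist:

- numbers $h,\gamma\in[e^{-CQ},1]$ and $\delta\in[e^{-CQK},1]$;
- a real polynomial $a(x,\omega)$, linear in $\omega\in[-1,1]^d$, with $a(0,\omega)=0$ and $|a|\le1/4$ for complex $|x|\le3$;
- a holomorphic function $Y(z,\alpha)$ on $\{|z|<20,\ |\alpha|_1<\gamma\}\subset\mathbb C^d\times\mathbb C^D$, bounded by one and real at real points,

with the following properties.

i) The functions $F_k(z)=\partial_{\alpha_k}Y(z,0)$ satisfy $|F_k(z)-e^{\langle\tau_k,z\rangle}|\le1/(2D)$.

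ii) For each real $\alpha$ with $|\alpha|_1<\gamma$, a single control $u_\alpha:[0,1]\to[-1,1]$ steers (6) from $-h^{n+1}Y(\delta\omega,\alpha)e_1$ to the origin, for every $\omega\in[-1,1]^d$.

**Proof.** See the Appendix.

The exponentials in i) are easy to distinguish for complex $z$ of unit size. Only the tiny real values $z=\delta\omega$ correspond to admissible systems. The next lemma bounds the resulting loss.

**Lemma 4.** Let $\kappa=(\delta/10)^{40Q}/(4D)$. There are $z^1,\dots,z^D\in[-\delta,\delta]^d$ such that

$$
\sum_{i=1}^D\Big|\sum_{k=1}^D\alpha_kF_k(z^i)\Big|\ge\kappa|\alpha|_1\qquad\text{for all }\alpha\in\mathbb R^D.
$$

**Proof.** See the Appendix.

**Proposition 5.** There is a constant $C_1\ge1$ such that, for all $d\ge1$ and $q\ge2$, some system (6) shatters $q^d$ scenarios by time $C_1q^2d^\beta$. It satisfies Assumptions 1, 2 and 4, with $p=d$, on every horizon.

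**Proof.** Take the scenarios $\omega^i=z^i/\delta$ and the initial states $\iota(\omega^i)=-h^{n+1}Y(z^i,0)e_1$. Under any admissible control, $|x_j|\le1$ for $j\ge2$, and the first equation points inward at $x_1=\pm2$. Assumption 1 thus holds with $X_0=[-2,2]^n$. The right-hand side is bounded by 34 on the required complex neighborhood and is affine in $\omega$. Hence Assumptions 2 and 4 hold.

Fix $\sigma\in\{\pm1\}^D$ and put $\theta=(\kappa\gamma/(2D))^2$. By Lemma 4 there is a real $\alpha$ with

$$
\sum_k\alpha_kF_k(z^i)=\theta\sigma_i\quad\text{for all }i,\qquad |\alpha|_1\le\theta D/\kappa\le\gamma/2.
$$

Since $|Y|\le1$, Cauchy's estimate bounds the terms of order at least two in $\alpha$ by $2(|\alpha|_1/\gamma)^2\le\theta/2$. Consequently

$$
\sigma_i\big(Y(z^i,\alpha)-Y(z^i,0)\big)\ge\theta/2.
$$

Apply $u_\alpha$, and compare the trajectory from $\iota(\omega^i)$ with the one in Lemma 3 ii). Their coordinates $x_2,\dots,x_n$ coincide. Their first coordinates solve the same scalar equation. Its Lipschitz constant on $[-2,2]$ is at most 12, because Cauchy's estimate gives $|\partial_1a|\le1/4$. Scalar flows preserve order, so

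$$
\sigma_ix_1(1,\omega^i)\ge e^{-12}h^{n+1}\theta/2\ge e^{-CQ^2K},\qquad x_j(1,\omega^i)=0\quad(2\le j\le n).
$$

After time one, set $u=0$. The last $n-1$ coordinates remain zero, and $|a(x_1e_1,\omega^i)|\le|x_1|/4$. Thus $d|x_1|/dt\ge|x_1|/2$ whenever $0<|x_1|\le1/2$. Shattering follows by time $CQ^2K\le C_1q^2d^\beta$. ∎

## V. SAMPLE COMPLEXITY OF PROBLEM $B$

We can now state the main results. The constants $c,C,T_0$ depend only on $n,m,\rho,L_0$.

**Theorem 1.** Let $n,m\ge1$. For all $T\ge T_0$, $p\in\{1,2,\dots,\infty\}$ and $0<\varepsilon\le1/16$, the class $\mathcal A(T,p)$ of models satisfying Assumptions 1–4 obeys

$$
e^{c\Phi(T,p)}\varepsilon^{-2}\le M^-(\mathcal A(T,p),\varepsilon)\le M^+(\mathcal A(T,p),\varepsilon)\le e^{C\Phi(T,p)}\varepsilon^{-2}.
$$

**Proof.** The upper bound follows from Proposition 3. For the lower bound, let $T'=(T-1)/(4C_1)$, which is at least one for large $T_0$. Choose

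$$
d=\big\lfloor\min\{p,(T')^{1/\beta}\}\big\rfloor,\qquad q=\big\lfloor2(T'/d^\beta)^{1/2}\big\rfloor.
$$

Then $C_1q^2d^\beta\le T-1$ and $cp_T\le d\le p_T$. Moreover $q\ge\max\{2,(T'/p_T^\beta)^{1/2}\}$, so $d\log q\ge c\Phi(T,p)$. Proposition 5 and Lemma 2 give $M^->e^{c\Phi(T,p)}/(384\varepsilon^2)$. By Lemma 1, the factor 384 is absorbed by halving $c$ and enlarging $T_0$. ∎

**Theorem 2.** Let $n\ge1$ and $m\ge2$. For all $T\ge T_0$ and $0<\varepsilon\le1/16$, the class $\mathcal G(T)$ of models satisfying Assumptions 1–3 obeys

$$
e^{c\sqrt{T\log T}}\varepsilon^{-2}\le M^-(\mathcal G(T),\varepsilon)\le M^+(\mathcal G(T),\varepsilon)\le e^{C\sqrt{T\log T}}\varepsilon^{-2}.
$$

The upper bound also holds for $m=1$.

**Proof.** The upper bound follows from Proposition 3. For the lower bound, apply Proposition 4 with $K=\lfloor c\sqrt{T/\log T}\rfloor$ and $c$ small. The shattering time is at most $T-1$, and $K\log K$ has order $\sqrt{T\log T}$. Lemma 2 completes the proof. ∎

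**Remark 1.** The upper bounds fail if analyticity is replaced by a bound on a fixed number $s\ge1$ of derivatives. Let $\phi$ be smooth, supported in $(-1/2,1/2)$, and equal to one on $[-1/4,1/4]$. For scenarios $i=1,\dots,D$, take

$$
\dot x=u_1+u_2(2D)^{-s}\phi(2Dx-i)+u_3x,\qquad x(0)=0.
$$

Multiply the fields by a smooth cutoff supported in $(-2,2)$ and equal to one on $[-1,1]$. Their $C^s$ norms are bounded independently of $D$.

Use one control at a time. For $j=1,\dots,D$, apply $u_1=1$ for time $1/(2D)$ and then $u_2=\sigma_j$ for time $1/(8D)$. Next apply $u_1=-1$ for time $1/2$. Scenario $i$ is now at $\sigma_i(2D)^{-s}/(8D)$. Apply $u_3=1$ until $|x|=1/2$, and then set $u=0$. This shatters $D$ scenarios by time $2+(s+1)\log(2D)$. By the proof of Lemma 2, at least $c\,e^{T/(s+1)}\varepsilon^{-2}$ samples are necessary for large $T$.

## VI. APPLICATION TO HIGH-DIMENSIONAL UNCERTAINTY

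Theorem 1 identifies the horizons on which sampling avoids exponential dependence on the number of parameters.

**Corollary 1.** Fix $\varepsilon\in(0,1/16]$, and let $p\to\infty$ with $T=T(p)\ge T_0$. Then $M^+(\mathcal A(T,p),\varepsilon)=e^{o(p)}$ if and only if $T=o(p^{2+1/n})$. The same holds for $M^-$.

**Proof.** The ratio $\Phi(T,p)/p$ equals $(T/p^\beta)^{1/\beta}$ if $T\le p^\beta$, and is at least one otherwise. ∎

A quadrature rule designed with full knowledge of $P$ does not remove the obstruction to uniform approximation.

**Corollary 2.** For $T\ge T_0$, some model in $\mathcal A(T,p)$ and some $P$ have the following property. Every quadrature approximation of $J$ with at most $e^{c\Phi(T,p)}$ nodes in $\Omega$, and arbitrary real weights, has uniform error at least $1/4$ on $H$.

**Proof.** Use the model in the proof of Theorem 1, with $P$ uniform on the $D$ points $(\omega^i,+1)$. Suppose that there are at most $D/2$ nodes. Choose two sign vectors that agree at the indices used by the nodes and are, respectively, all positive and all negative elsewhere. The corresponding shattering controls have identical costs at every node, while their expected costs differ by at least $1/2$. ∎

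**Remark 2.** It matters where the uncertainty enters. In the formulation of [1], which is motivated by search for a random target, the state does not depend on $\omega$. One can then replace (5) by $N(\epsilon)\le(C/\epsilon)^n$, and the proof of Proposition 3 gives $\mathbb E\sup_H|J^M-J|\le CT/\sqrt M$ for any number of target parameters. Under our assumptions, the case made in [1] for Monte Carlo sampling is therefore valid on every horizon. The threshold in Corollary 1 arises from uncertainty in the dynamics.

## VII. CONCLUSIONS

For uniformly analytic systems of fixed dimension with bounded trajectories, the worst-case sample size has intermediate growth in the horizon. Its exponent has order $T^{n/(2n+1)}$ for control-affine systems and $\sqrt{T\log T}$ for general systems with at least two controls. For control-affine dynamics with $p$ affine parameters, exponential dependence on $p$ begins at horizons of order $p^{2+1/n}$.

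The sample average approximation is optimal in each case, up to the constants in the exponent, which we have not determined. The lower bounds use specially constructed unstable systems and finitely supported distributions, so a particular application may need far fewer samples. The results concern sample size and do not bound the work needed to minimize $J^M$.

## APPENDIX

**Proof of Lemma 3.** Let $\Gamma=\lceil e^{C_0Q}\rceil$, with $C_0$ fixed in Step 4, and put

$$
R=\Gamma^8,\qquad \mu=\Gamma^{-16},\qquad h=\Gamma^{-40},\qquad \gamma=\Gamma^{-5}/4.
$$

The constants $C$ in Steps 1–4 do not depend on $C_0$.

*Step 1: The polynomial.* In the grid $\{2+j/K:0\le j<K\}^n$, choose $2d$ distinct nodes $\zeta^{i,\pm}$. Let $\mathcal L_\zeta$ be the tensor Lagrange basis polynomial of the node $\zeta$. Define

$$
A_\zeta(X)=(X_1-\zeta_1)\,\mathcal L_\zeta(X)^2\,\frac{X_n^2(X_n^2-1)}{\zeta_n^2(\zeta_n^2-1)},\qquad A(X,z)=\sum_{i=1}^dz_i\big(A_{\zeta^{i,+}}(X)-A_{\zeta^{i,-}}(X)\big).
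$$

The degree of $A$ in $X$ is at most $5nK$. It vanishes on the hyperplanes $X_n=\pm1$, and it vanishes to second order at the origin. Also,

$$
A(\zeta^{i,\pm},z)=0,\qquad \partial_1A(\zeta^{i,\pm},z)=\pm z_i.\tag{7}
$$

On each fixed polydisc, $A$ and its first two derivatives in $X$ are bounded by $e^{CQ}|z|$. This follows from the Lagrange bound in Section IV-B, Cauchy's estimate and $K\le Q$.

*Step 2: A reference path.* We construct a path $\bar w:[0,S]\to\mathbb R^n$. Its last coordinate is piecewise constant. Its other coordinates are absolutely continuous and satisfy $\bar w_j'=\bar w_{j+1}$. There are three kinds of segment.

- A *rest* has length one and $\bar w=0$.
- A *visit* to a node $\zeta$ has length $1/R$, starts at $\zeta$ and keeps $\bar w_n=\zeta_n$. Throughout a visit, $|\bar w-\zeta|\le C/R$.
- A *transfer* has $\bar w_n\in\{\pm1\}$ and moves the first $n-1$ coordinates to the start of the next rest or visit.

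For $n=1$, transfers have length zero. For $n\ge2$, use the time-optimal controls of the chain of $n-1$ integrators to and from the origin. These take the values $\pm1$ and have at most $n-2$ switches each [15, Ch. III]. Their durations are bounded on bounded sets, by local controllability and scaling. Every transfer thus has length at most $C$ and at most $C$ switches.

The path has rests $I_1=[0,1],I_2,\dots,I_D=[S-1,S]$. If $\tau_{k+1}-\tau_k=\mp e_i$, it makes $R$ visits to $\zeta^{i,\pm}$ between $I_k$ and $I_{k+1}$. Extend $\bar w$ by zero. Then $|\bar w|\le C$, and both $S$ and the total variation of $\bar w$ are at most $CDR$.

Set $b(s)=\pm z_i$ during visits to $\zeta^{i,\pm}$, and $b(s)=0$ otherwise. At every time, $\int_0^sb=-\langle\tau,z\rangle$ for some $\tau\in[0,q-1]^d$. For $|z|<20$ we therefore have

$$
\int_0^sb=-\langle\tau_k,z\rangle\quad(s\in I_k),\qquad \Big|\int_s^{s'}b\Big|\le20Q\quad(s,s'\in[0,S]).\tag{8}
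$$

Remove the jumps by putting $w(s)=\mu^{-1}\int_s^{s+\mu}\bar w$, and let $w_{n+1}=w_n'$. Then $w_j'=w_{j+1}$ for $j\le n$, $w(0)=w(S)=0$, and

$$
|w|\le C,\qquad |w_{n+1}|\le C/\mu,\qquad \int_0^S|w-\bar w|\,ds\le C\mu DR.\tag{9}
$$

*Step 3: A scaled system.* Let $\chi_k$ be translates of one fixed nonnegative smooth function of integral one, with $\chi_k$ supported inside $I_k$. Put $v=\sum_k\alpha_k\chi_k$ and

$$
X_j=e^{-hs}\big(w_j+v^{(j-2)}\big),\qquad 2\le j\le n+1.
$$

For $2\le j\le n$, these functions satisfy $X_j'=-hX_j+X_{j+1}$ and vanish at $0$ and $S$. With $X=(X_1,\dots,X_n)$, solve backward in time

$$
X_1'=hX_1-h^{2n+3}X_1^3+X_2+A(X,z),\qquad X_1(S)=0.\tag{10}
$$

Write $X_1=w_1+y$ and $\bar X=\bar w+(y,v,\dots,v^{(n-2)})$. For $n=1$, this means $\bar X=\bar w+y$. Equation (10) becomes

$$
y'=by+v+E(s,y),\qquad y(S)=0,
$$

where $E=E_1+E_2+E_3$ and

$$
\begin{aligned}
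E_1&=hX_1-h^{2n+3}X_1^3+(e^{-hs}-1)(w_2+v),\\
E_2&=A(X,z)-A(\bar X,z),\\
E_3&=A(\bar X,z)-by.
\end{aligned}
$$

*Step 4: Error estimates.* Let $|z|<20$, $|\alpha|_1<\gamma$ and $|y|\le\Gamma^{-4}$, all complex. Then

$$
|E_1|\le ChS/\mu,\qquad |E_2|\le e^{CQ}\big(|w-\bar w|+hS\big).
$$

During transfers, $\bar X_n=\pm1$ and $b=0$, so $E_3=0$. During rests, $|\bar X|\le C\Gamma^{-4}$ and $b=0$, so $|E_3|\le e^{CQ}\Gamma^{-8}$. During visits, $v=0$, and (7) gives $|E_3|\le e^{CQ}(R^{-1}+\Gamma^{-8})$. Rests and visits have total length at most $2D$. Combining these bounds with (9),

$$
\int_0^S\sup_{|y|\le\Gamma^{-4}}|E(s,y)|\,ds\le e^{CQ}\Big(\frac{hR^2}\mu+\mu R+\frac1R+\Gamma^{-8}\Big)=4e^{CQ}\Gamma^{-8}.
$$

Fix $C_0$ so large that this is at most $4\Gamma^{-7}$, and that

$$
\Gamma\ge32e^{20Q},\qquad hS\le1,\qquad h|X_{n+1}|\le1.
$$

The last two conditions are possible because $hS\le CD\Gamma^{-32}$ and $h|X_{n+1}|\le C\Gamma^{-24}$.

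As long as $|y|\le\Gamma^{-4}$, variation of constants gives

$$
y(s)=-\int_s^S\exp\Big(-\int_s^{s'}b\Big)\big(v(s')+E(s',y(s'))\big)\,ds'.
$$

By (8), its modulus is at most $\Gamma\gamma+4\Gamma^{-6}\le\Gamma^{-4}/2$. The solution therefore exists on all of $[0,S]$. It is holomorphic in $(z,\alpha)$, because the equation is polynomial in $(y,z,\alpha)$ with bounded measurable coefficients.

Define $Y(z,\alpha)=-y(0)$. This function is bounded by one and real at real points. By (8),

$$
\Big|Y(z,\alpha)-\sum_k\alpha_ke^{\langle\tau_k,z\rangle}\Big|\le4\Gamma^{-6}.
$$

Cauchy's estimate in $\alpha_k$ now gives $|F_k(z)-e^{\langle\tau_k,z\rangle}|\le16/\Gamma\le1/(2D)$. This proves i).

*Step 5: Return to the original variables.* Put

$$
t=hs,\qquad x_j=h^{n+2-j}X_j\quad(1\le j\le n+1),\qquad a(x,\omega)=h^nA(X,\delta\omega).
$$

For $z=\delta\omega$, the equations of Step 3 become exactly (6). If $|x|\le3$, then $|X|\le3h^{-n-1}$. The degree bound on $A$ gives

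$$
|a(x,\omega)|\le\delta e^{CQ}(3h^{-n-1})^{5nK},
$$

which is at most $1/4$ for a suitable $\delta=e^{-CQK}$.

Define $u_\alpha(t)=hX_{n+1}(t/h)$ for $t\le hS$, and $u_\alpha(t)=0$ for $hS<t\le1$. This control is admissible and does not depend on $\omega$. It steers $-h^{n+1}Y(\delta\omega,\alpha)e_1$ to the origin at time $hS$, and the state remains there. This proves ii). ∎

**Proof of Lemma 4.** Write $\|\cdot\|$ for the supremum norm on $[-\delta,\delta]^d$. We first verify a Bernstein–Walsh type inequality: for a polynomial $\Pi$ of total degree at most $N$,

$$
\sup_{|z|\le\pi}|\Pi(z)|\le(10/\delta)^N\|\Pi\|.\tag{11}
$$

For complex $|\zeta|\le\delta$, the function $t\mapsto\Pi((t\zeta+t^{-1}\bar\zeta)/2)$ is a Laurent polynomial of degree at most $N$. It is bounded by $\|\Pi\|$ on the unit circle, and hence by $|t|^N\|\Pi\|$ outside it. At $t=10/\delta$, the arguments of $\Pi$ cover the polydisc of radius $\delta(t-t^{-1})/2\ge\pi$ as $\zeta$ varies. This proves (11).

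Now let $|\alpha|_1=1$ and $g=\sum_k\alpha_kF_k$. By Lemma 3 i), $|g|\le2e^{20Q}$ on $|z|<20$. On $i[-\pi,\pi]^d$, the sum $\sum_k\alpha_ke^{\langle\tau_k,z\rangle}$ is a trigonometric polynomial with a coefficient of modulus at least $1/D$. Hence

$$
\sup_{|z|\le\pi}|g(z)|\ge1/(2D).
$$

Let $\Pi$ be the Taylor polynomial of $g$ of total degree $N=40Q$. Cauchy's estimate on complex lines through the origin gives

$$
|g(z)-\Pi(z)|\le e^{20Q}(|z|/20)^N\qquad(|z|\le\pi).
$$

Using this both on the cube and on the polydisc, together with (11), we obtain

$$
\frac1{2D}\le(10/\delta)^N\|g\|+2e^{20Q}2^{-N}.
$$

The last term is at most $1/(4D)$, since $D\le e^Q$. Thus $\|g\|\ge\kappa$.

In particular, the $F_k$ are linearly independent on the cube. Choose Fekete points $z^1,\dots,z^D$, that is, points of the cube maximizing $|\det(F_k(z^i))|$. The maximum is positive. By Cramer's rule, every $g$ in the span satisfies $g(z)=\sum_ig(z^i)\ell_i(z)$, where $\ell_i(z)$ is a ratio of determinants. Maximality gives $|\ell_i|\le1$ on the cube. Therefore $\sum_i|g(z^i)|\ge\|g\|\ge\kappa$, and homogeneity completes the proof. ∎
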